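\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{booktabs}

\newcommand{\Rr}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bb}{\mathcal{B}}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\ds}{\,\mathrm{d}s}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hyp}{Assumption}
\newtheorem{problem}{Problem}

\begin{document}
\title{Game-Theoretic Time Coordination of UAV Systems with Active Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Time coordination of Unmanned Aerial Vehicles (UAVs) can be posed as a discounted differential game with limits on pace and acceleration. Its Nash equilibrium is known to converge exponentially on a complete network, provided that the discount rate is adapted to the initial state so that no limit is ever reached. In this paper, assuming ideal path following and positive cost weights, we prove convergence from every initial state for heterogeneous UAVs whose limits may be active. On a fixed, connected, undirected network, the unique equilibrium converges exponentially for every discount rate. We determine the sharp exponent and show that the transient is at most linear in the initial disagreement. If the UAVs also share their pace limits, the coordination time is the least possible up to an additive constant. On prescribed time-varying directed networks that are balanced and connected in an integral sense, we prove exponential convergence for all discount rates below a threshold that is independent of the initial state. Two explicit examples show that this restriction on the discount rate cannot be dropped, either for directed or for time-varying networks.
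\end{abstract}

\section{Introduction}
Many missions of multi-UAV systems require the vehicles to reach their destinations together. In cooperative path following \cite{Kaminer}, each UAV moves along a preplanned path, and its progress is described by one scalar, the virtual time. Coordination then amounts to consensus on the virtual times. Linear coordination laws achieve it exponentially fast, even over networks that are connected only in an integral sense \cite{Kaminer,Kang}.

To build the vehicle limits into the design, Aramyan, Manucharyan, Poghosyan, Bakaryan and Hovakimyan \cite{Source} formulated the task as an infinite-horizon game with discount rate $\alpha$. Their main result \cite[Theorem~4]{Source} concerns a complete network and common cost weights, subject to a condition on those weights. It states that for each initial condition there is an $\alpha$ for which the game has a unique, exponentially convergent Nash equilibrium. The proof solves the unconstrained game explicitly and takes $\alpha$ so large that this solution respects the limits. Thus the limits play no role along the equilibrium, $\alpha$ depends on the initial disagreement, and the resulting exponents are $O(1/\alpha)$. Time-varying networks are left open in \cite{Source}, with the conjecture that exponential convergence persists.

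The closest subsequent work that we know is \cite{DMPC}. It proves exponential convergence of the associated model predictive control (MPC) scheme on fixed undirected networks, for prediction horizon one, a small time step and decaying path-following errors. There too, the constrained result covers initial states from which the unconstrained solution is feasible.

This paper treats the game of \cite{Source} when the limits are active; see Table~\ref{tab}. We keep the assumption of ideal path following and allow each UAV its own positive weights and limits. The contributions are the following. For fixed, connected, undirected networks, we prove exponential convergence for \emph{every} $\alpha>0$ and \emph{every} initial state, with the sharp exponent. For common pace limits, we show in addition that the equilibrium is time-optimal up to an additive constant (Theorem~\ref{thm-main}). For prescribed, balanced, time-varying directed networks that are connected in an integral sense, we prove exponential convergence from every initial state when $\alpha\le\alpha_0$ (Theorem~\ref{thm-tv}). Finally, we construct equilibria that oscillate forever, so the conjecture of \cite{Source} is false without a restriction on $\alpha$.

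\begin{table}[t]
\centering
\caption{Convergence results for the constrained game.}
\label{tab}
\scriptsize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{lccc}
\toprule
 & \cite[Theorem 4]{Source} & Theorem \ref{thm-main} & Theorem \ref{thm-tv}\\
\midrule
Links & fixed, undirected & fixed, undirected & varying, balanced\\
Connectivity & complete & connected & integral\\
Discount rate & large & arbitrary & small\\
$\alpha$ depends on state & yes & no & no\\
Cost weights & common & individual & individual\\
Active limits & no & yes & yes\\
\bottomrule
\end{tabular}
\end{table}

Unconstrained consensus games have been solved explicitly in, for example, \cite{Niazi}. Constrained infinite-horizon games are studied in \cite{Mohapatra}, where convergence is part of the definition of an admissible strategy. With discounting, convergence has to be proved, and it can fail even for a linear-quadratic regulator \cite{deBrusse}. The usual sufficient conditions bound the discount rate in terms of curvature or controllability constants \cite{Rockafellar,GGT,Postoyan}. Scheinkman \cite{Scheinkman} needs no such bound, but assumes a Hamiltonian that separates into a state part and a costate part, which is not the case for a double integrator. Our main tool for arbitrary $\alpha$ is a Lyapunov function that involves discounted averages of both the past and the future pace. Its construction is modeled on the Popov and Zames--Falb multipliers of absolute stability theory \cite{ZF}.

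Section~\ref{sec-prelim} formulates the game. Section~\ref{sec-main} contains the convergence theorems, and Section~\ref{sec-ex} gives the counterexamples. Section~\ref{sec-concl} lists open questions. The longer proofs are collected in the Appendix.

\section{Preliminaries}\label{sec-prelim}
We write $|\cdot|$ for the Euclidean norm, $\one=(1,\dots,1)$, $|\varphi|_A^2=\varphi\cdot A\varphi$, $\osc\varphi=\max_i\varphi_i-\min_i\varphi_i$, and $s_+=\max(s,0)$. The space $L^2((0,\infty),e^{-\alpha t}\dt)$ is denoted by $L^2_\alpha$.

\subsection{Time Coordination for Simultaneous Arrival}
Consider $N\ge2$ UAVs. At clock time $t$, UAV $i$ is at the point of its planned trajectory that corresponds to the virtual time $\gamma_i(t)$. As in the analysis of \cite{Source}, there is no tracking error. The objectives are $\gamma_i-\gamma_j\to0$ and $\dot\gamma_i\to1$. The speed and acceleration limits of the vehicles take the form
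\begin{equation}\label{limits}
\dot\gamma_i-1\in I_i:=[-b_i^-,b_i^+],\qquad|\ddot\gamma_i|\le c_i,
\end{equation}
with $b_i^\pm,c_i>0$. We set
\[
b^\pm=\min_ib_i^\pm,\qquad b=b^-+b^+,\qquad B=\max_{i,\pm}b_i^\pm .
\]
An \emph{initial state} consists of numbers $\gamma_i^0\in\Rr$ and $\dot\gamma_i^0\in1+I_i$. Its \emph{disagreement} is $D=\osc\gamma^0$. A strategy $\gamma_i\in W^{2,\infty}_{\rm loc}([0,\infty))$ is \emph{admissible} if it has these initial values and satisfies \eqref{limits} almost everywhere.

\subsection{Problem Formulation}
The network is given by prescribed measurable link weights $a_{ij}:[0,\infty)\to[0,\bar a]$. Its Laplacian is defined by $(L(t)\varphi)_i=\sum_ja_{ij}(t)(\varphi_i-\varphi_j)$. We use two assumptions, the second of which implies the first.

\begin{hyp}\label{h1}
The network is balanced, that is, $\sum_ja_{ij}(t)=\sum_ja_{ji}(t)$ for all $i$ and $t$. Moreover, there are $\tau,\mu>0$ such that, for all $t\ge0$ and $\varphi\in\Rr^N$,
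\begin{equation}\label{pe}
\int_t^{t+\tau}|\varphi|^2_{L(s)}\ds\ge\mu(\osc\varphi)^2 .
\end{equation}
\end{hyp}

\begin{hyp}\label{h2}
The weights $a_{ij}=a_{ji}$ are constant, and the graph of the positive weights is connected.
\end{hyp}

For a balanced network,
\begin{equation}\label{bal}
L\one=L^T\one=0,\qquad|\varphi|_L^2=\tfrac12\sum_{i,j}a_{ij}(\varphi_i-\varphi_j)^2 .
\end{equation}

\begin{problem}\label{prob}
Let $\alpha>0$ and $w_1^i,w_2^i,w_3^i>0$. UAV $i$ chooses an admissible $\gamma_i$ to minimize
\begin{multline*}
J_i=\int_0^\infty e^{-\alpha t}\Big(w_1^i(\dot\gamma_i-1)^2\\
+w_2^i\sum_ja_{ij}(t)(\gamma_i-\gamma_j)^2+w_3^i\ddot\gamma_i^2\Big)\dt .
\end{multline*}
\end{problem}

\begin{definition}
An admissible profile $\gamma^*$ is an (open-loop) Nash equilibrium if no UAV $i$ can lower $J_i$ by changing only its own admissible strategy.
\end{definition}

\begin{remark}
The game of \cite[Theorem~4]{Source} has $a_{ij}=1$, $(w_1^i,w_2^i,w_3^i)=(w_1,w_2/N,w_3)$, $b_i^-=1$ and $\dot\gamma_i^0=1$. We exclude the degenerate cases $w_1=0$ and $w_2=0$, in which one of the exponents in \cite{Source} vanishes.

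Assumption~\ref{h1} allows the network to be disconnected at every instant. It also covers every fixed, strongly connected directed network. Indeed, such a network has a positive vector $\pi$ with $L^T\pi=0$. Replacing $(w_2^i,a_{ij})$ by $(w_2^i/\pi_i,\pi_ia_{ij})$ makes it balanced and leaves $J_i$ unchanged.
\end{remark}

\section{Main Approach}\label{sec-main}
We work with the variables
\[
x=\gamma-t\one,\quad v=\dot x,\quad u=\ddot x,\quad r=\osc x+|v| .
\]
Let $Q$ and $R$ be the diagonal matrices with entries $Q_i=w_1^i/w_2^i$ and $R_i=w_3^i/w_2^i$. The letters $C$ and $\eta$ denote positive constants that may change from line to line. They may depend on the parameters of the game, but \emph{never on the initial state}.

\subsection{Existence of Solution and Exponential Stability}
Define
\[
\Bb(x,\psi)=\int_0^\infty e^{-\alpha t}\big(R\ddot x\cdot\ddot\psi+Q\dot x\cdot\dot\psi+Lx\cdot\psi\big)\dt .
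\]
With $\partial=\mathrm d/\mathrm dt$, the Euler--Lagrange system of the unconstrained game is
\begin{equation}\label{EL}
R\,\partial^2(\partial-\alpha)^2x-Q\,\partial(\partial-\alpha)x+Lx=0 .
\end{equation}
Existence and uniqueness follow from a standard monotonicity argument, in the spirit of \cite{Rosen}.

\begin{proposition}\label{prop-ex}
Under Assumption~\ref{h1}, Problem~\ref{prob} has exactly one Nash equilibrium for every $\alpha>0$ and every initial state. It is characterized by
\begin{equation}\label{VI}
\Bb(x,\hat x-x)\ge0\quad\text{for all admissible }\hat x .
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] For $T\ge0$, $x(T+\cdot)$ is the equilibrium for the network $L(T+\cdot)$ and the initial state $(x(T),v(T))$.
\item[(ii)] An admissible $C^4$ solution of \eqref{EL} with bounded derivatives of orders $1$ to $4$ is the equilibrium.
\end{enumerate}
\end{proposition}

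\begin{IEEEproof}
The cost $J_i$ is convex in $\gamma_i$. If only the $i$th component of $\psi$ is nonzero, the derivative of $J_i$ in the direction $\psi$ is $2w_2^i\Bb(x,\psi)$. Since the admissible set is a product of convex sets, the Nash conditions are equivalent to \eqref{VI}.

The operator $\mathcal Iu(t)=\int_0^tu$ is bounded on $L^2_\alpha$, because multiplication by $e^{-\alpha t/2}$ turns it into convolution with $e^{-\alpha t/2}$. Write $x=x(0)+tv(0)+\mathcal I^2u$. The admissible $u$ form a closed convex subset of $(L^2_\alpha)^N$ that contains $0$. The form $\Bb(\mathcal I^2u,\mathcal I^2\hat u)$ is bounded, and it is coercive by \eqref{bal}. The Lions--Stampacchia theorem \cite{LS} states that a variational inequality with a bounded coercive bilinear form and a bounded linear term has exactly one solution on a nonempty closed convex subset of a Hilbert space. This gives existence and uniqueness.

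For (i), use in \eqref{VI} profiles that agree with $x$ on $[0,T]$. For (ii), integration by parts gives equality in \eqref{VI}.
\end{IEEEproof}

In the rest of this subsection, Assumption~\ref{h2} holds and $\alpha>0$ is arbitrary. Let $\Sigma$ be the set of nonzero complex roots of $\det(s^2R-sQ+L)$. Using the principal square root, put
\begin{equation}\label{rate}
\rho_*=\min_{s\in\Sigma}\re\sqrt{\tfrac{\alpha^2}{4}+s}-\tfrac\alpha2 .
\end{equation}
The next result extends the unconstrained analysis of \cite[Proposition~3]{Source} to our setting.

\begin{proposition}\label{prop-lin}
We have $\rho_*>0$. For any $x(0),v(0)\in\Rr^N$, there are a solution of \eqref{EL} with these initial values and a number $x_\infty$ such that, for every $\rho\in(0,\rho_*)$,
\[
|x(t)-x_\infty\one|+\sum_{k=1}^4|x^{(k)}(t)|\le C_\rho\,r(0)\,e^{-\rho t}.
\]
\end{proposition}

\begin{IEEEproof}
Suppose that $(s^2R-sQ+L)\varphi=0$ with $\varphi\neq0$. Multiplying by $\bar\varphi^T$ gives $k_2s^2-k_1s+k_0=0$ with $k_2,k_1>0$ and $k_0\ge0$. Hence $s=0$ or $\re s>0$. Since $\re\sqrt\zeta\ge\sqrt{\re\zeta}$ when $\re\zeta>0$, we get $\rho_*>0$. The root $s=0$ is simple. Indeed, the derivative of the determinant at $0$ is $-\operatorname{tr}(Q\operatorname{adj}L)$, and $\operatorname{adj}L$ is a positive multiple of $\one\one^T$.

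The characteristic exponents of \eqref{EL} solve $\lambda(\lambda-\alpha)=s$, so they are $\lambda=\frac\alpha2\pm\sqrt{\alpha^2/4+s}$. Counted with multiplicity, $2N$ of them have positive real part, one is zero, and $2N-1$ have real part at most $-\rho_*$. Let $\mathcal S$ be the $2N$-dimensional space of real solutions associated with the last two groups. Each element of $\mathcal S$ is a constant multiple of $\one$ plus a function that is $O(e^{-\rho t})$ together with its derivatives.

If $x\in\mathcal S$ and $x(0)=v(0)=0$, integration by parts gives $\Bb(x,x)=0$, so $x=0$. Thus $x\mapsto(x(0),v(0))$ is an isomorphism from $\mathcal S$ to $\Rr^{2N}$. The estimate follows by linearity, after subtracting the constant solution $x_1(0)\one$.
\end{IEEEproof}

This solution is admissible when $r(0)$ is small. The difficulty is to show that the constrained equilibrium ever reaches such a state. We do this in two steps, both proved in the Appendix. The first brings the equilibrium into a fixed bounded region in linear time.

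\begin{lemma}\label{lem-trans}
There are $\kappa,S>0$, independent of the initial state, such that the equilibrium satisfies $\osc x(t)\le C$ for $t\ge T_1:=\kappa D+S$. If $I_1=\dots=I_N$, then
\begin{equation}\label{fast}
\osc x(t)\le(D-bt)_++C\quad\text{for all }t\ge0,
\end{equation}
so one can take $\kappa=1/b$.
\end{lemma}

The second step excludes persistent oscillation in that region. The integral below carries no discount.

\begin{lemma}\label{lem-diss}
The equilibrium satisfies $\int_{T_1}^\infty r(t)^2\dt\le C$.
\end{lemma}

\begin{theorem}\label{thm-main}
Let Assumption~\ref{h2} hold and let $\alpha>0$ be arbitrary. There are constants $\kappa$, $T_0$, $C$ and $C_\rho$, independent of the initial state, such that the unique Nash equilibrium $\gamma^*$ of Problem~\ref{prob} has the following properties.
\begin{enumerate}
\item[(a)] For $t\ge\kappa D+T_0$, no limit in \eqref{limits} is active. There is $\gamma_\infty\in\Rr$ such that, for these $t$ and all $\rho\in(0,\rho_*)$,
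\begin{multline}\label{conv}
|\gamma^*(t)-(t+\gamma_\infty)\one|+|\dot\gamma^*(t)-\one|+|\ddot\gamma^*(t)|\\
\le C_\rho e^{-\rho(t-\kappa D)} .
\end{multline}
\item[(b)] For some initial states, \eqref{conv} fails for every $\rho>\rho_*$, whatever the constant.
\item[(c)] If $I_1=\dots=I_N$, then (a) holds with $\kappa=1/b$, and for all $t\ge0$,
\[
(D-bt)_+\le\osc\gamma^*(t)\le(D-bt)_++C .
\]
The lower bound holds for every admissible profile.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Choose $\delta>0$ so that the solution in Proposition~\ref{prop-lin} satisfies all limits strictly whenever $r(0)\le\delta$. By Lemma~\ref{lem-diss}, there is $t_*\in[T_1,T_1+C/\delta^2]$ with $r(t_*)\le\delta$. By Proposition~\ref{prop-ex}(i)--(ii), $x(t_*+\cdot)$ is the solution in Proposition~\ref{prop-lin} that starts from $(x(t_*),v(t_*))$. This proves (a) with $T_0=S+C/\delta^2$.

For (b), let $s$ attain the minimum in \eqref{rate} and put $\lambda=\frac\alpha2-\sqrt{\alpha^2/4+s}$. Take a null vector $\varphi$ of $s^2R-sQ+L$ with $\re\varphi\neq0$. For small $\theta>0$, the function $x=\theta\re(e^{\lambda t}\varphi)$ respects the limits and solves \eqref{EL}. It is therefore an equilibrium, and $e^{\rho t}|v(t)|$ is unbounded for $\rho>\rho_*$.

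In (c), the upper bound is \eqref{fast}. The lower bound follows from $|\dot\gamma_i-\dot\gamma_j|\le b$.
\end{IEEEproof}

\begin{remark}
In the setting of (c), the equilibrium keeps the disagreement below any $\varepsilon>0$ from time $D/b+C_\varepsilon$ on. No centralized planner can achieve this before time $(D-\varepsilon)/b$. Thus the topology, the weights and the discount rate affect only the additive constant.
\end{remark}

\subsection{Directed and Time-Varying Networks}
In this subsection only Assumption~\ref{h1} is in force, and $0<\alpha\le1$. The constants $C,C_1,C_2,\eta$ now depend only on $N$, the cost weights, the limits, and $\bar a,\tau,\mu$. In particular, they are \emph{independent of $\alpha$} and of shifts of the time origin.

A familiar argument uses the cost-to-go as a Lyapunov function when the discount rate is small \cite{GGT,Postoyan}. Because the pace is bounded, that argument alone gives a range of $\alpha$ that shrinks as $D$ grows. The following estimate, proved in the Appendix, removes the dependence on $D$.

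\begin{lemma}\label{lem-trunc}
For all $t\ge0$, the equilibrium satisfies
\[
\osc x(t+1/\alpha)\le\big(\osc x(t)-b/\alpha\big)_++C_1\alpha^{-1/2}.
\]
\end{lemma}

\begin{theorem}\label{thm-tv}
Let Assumption~\ref{h1} hold. There is $\alpha_0>0$, depending only on $N$, the cost weights, the limits and $\bar a,\tau,\mu$, with the following property. For each $\alpha\in(0,\alpha_0]$ there are $C_\alpha,\rho_\alpha>0$ such that, from every initial state, the unique Nash equilibrium satisfies
\[
|\gamma^*(t)-(t+\gamma_\infty)\one|+|\dot\gamma^*(t)-\one|\le C_\alpha e^{-\rho_\alpha(t-2D/b)}
\]
for some $\gamma_\infty\in\Rr$ and all $t\ge2D/b+1/\alpha$.
\end{theorem}

\begin{IEEEproof}
Let $\ell=|u|_R^2+|v|_Q^2+|x|_L^2$ and $V(t)=\int_t^\infty e^{-\alpha(s-t)}\ell(s)\ds$.

\emph{Step 1: lower bounds.} For $s\in[t,t+\tau]$, we have $|x(s)-x(t)|^2\le\tau\int_t^{t+\tau}|v|^2$ and $|v(s)-v(t)|^2\le\tau\int_t^{t+\tau}|u|^2$. Together with \eqref{pe} for $\varphi=x(t)$, these give
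\begin{equation}\label{obs}
r(t)^2\le C\int_t^{t+\tau}\ell\ds\le CV(t).
\end{equation}
Integrating the first inequality against the discount factor yields
\begin{equation}\label{obs2}
\int_t^\infty e^{-\alpha(s-t)}r(s)^2\ds\le CV(t).
\end{equation}

\emph{Step 2: upper bound.} We construct a competitor $\hat x$ from the state at time $t$. First apply the acceleration $-v(t)/S_0$ for the time $S_0=B/\min_ic_i$. This brings the system to rest at a point $x'$ with $\osc x'\le Cr(t)$. Let $\bar x$ be the mean of the entries of $x'$. Then follow
\[
\bar x\one+\chi(\sigma/\theta)(x'-\bar x\one),\qquad\sigma\ge0,
\]
where $\chi$ is a fixed smooth function equal to $1$ near $0$ and to $0$ on $[1,\infty)$. For $\theta=C(1+r(t))$ with $C$ large, the limits hold. The quantity $|\hat u|+|\hat v|+\osc\hat x$ is at most $Cr(t)$, and it vanishes after time $t+S_0+\theta$.

By \eqref{bal}, $|Lx\cdot\hat x|\le C\osc x\,\osc\hat x$. We apply \eqref{VI} on $[t,\infty)$, then the Cauchy--Schwarz inequality and \eqref{obs2}, and obtain $V\le CV^{1/2}((1+r)r^2)^{1/2}$ at time $t$. Hence
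\begin{equation}\label{up}
V(t)\le C(1+r(t))\,r(t)^2 .
\end{equation}
Since $V(t+\tau)\le e^{\alpha\tau}V(t)-\int_t^{t+\tau}\ell\ds$, estimates \eqref{obs} and \eqref{up} imply
\begin{equation}\label{contr}
V(t+\tau)\le\Big(e^{\alpha\tau}-\frac{\eta}{1+r(t)}\Big)V(t).
\end{equation}

\emph{Step 3: conclusion.} Take $\alpha_0$ so small that $C_1\alpha^{-1/2}\le b/(2\alpha)$ for $\alpha\le\alpha_0$. By Lemma~\ref{lem-trunc}, the numbers $D_k=\osc x(k/\alpha)$ satisfy
\[
D_{k+1}\le\max\{D_k-b/(2\alpha),\,C_1\alpha^{-1/2}\}.
\]
Thus $\osc x(t_1)\le C_1\alpha^{-1/2}$ at some $t_1\le2D/b+1/\alpha$. By \eqref{up}, $V(t_1)\le C_2\alpha^{-3/2}$.

Whenever $V(t)\le C_2\alpha^{-3/2}$, estimate \eqref{obs} gives $1+r(t)\le C\alpha^{-3/4}$. The factor in \eqref{contr} is then at most $e^{\alpha\tau}-\eta\alpha^{3/4}$, which is less than $1$ after decreasing $\alpha_0$. By induction, $V(t_1+k\tau)$ decays geometrically. Since $V(t+\sigma)\le e^{\alpha\tau}V(t)$ for $0\le\sigma\le\tau$, we obtain $r(t)\le C_\alpha e^{-\rho_\alpha(t-t_1)}$ for $t\ge t_1$. Integrating $v$ shows that $x$ converges at the same rate, and its limit is a multiple of $\one$.
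\end{IEEEproof}

\section{Examples}\label{sec-ex}
Both networks below satisfy Assumption~\ref{h1}, and the limits are arbitrary. The UAVs start at unit pace, as in \cite{Source}. Adding a common constant makes the initial virtual times nonnegative.

\subsection{A Time-Varying Undirected Network}
Let $N=2$ and let all cost weights be equal, so that $Q=R$ is the identity. Then \eqref{EL} reads $Px+Lx=0$, with $P=\partial^4-2\alpha\partial^3+(\alpha^2-1)\partial^2+\alpha\partial$. For large $\alpha$, put $\varepsilon=-3\alpha/(8(\alpha^2-11))$ and
\[
\varphi(t)=\sin t+\varepsilon(\cos t-\cos3t)=(1+2\varepsilon\sin2t)\sin t .
\]
Direct differentiation gives $P\varphi=-A(t)\sin t$, where
\begin{multline*}
A(t)=\alpha^2-2-54\alpha\varepsilon-114\alpha\varepsilon\cos2t\\
+18\varepsilon(\alpha^2-10)\sin2t .
\end{multline*}
Define
\[
a_{12}(t)=a_{21}(t)=\frac{A(t)}{2(1+2\varepsilon\sin2t)}=\frac{\alpha^2}2\big(1+O(1/\alpha)\big).
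\]
For large $\alpha$, this weight is smooth, periodic and positive, and $P\varphi+2a_{12}\varphi=0$. Shift the time origin to a maximum of $\varphi$ and take $x_1=-x_2=\theta\varphi$ with $\theta>0$ small. By Proposition~\ref{prop-ex}(ii), this is the unique Nash equilibrium. It is periodic and not constant. Thus coordination can fail even when the link is never lost and the relative variation of its weight is arbitrarily small.

\subsection{A Fixed Directed Network}
Let $N=4$, let $a_{k,k+1}=1$ with indices modulo $4$, and let all other link weights vanish. Take $\alpha=3$ and $(w_1^k,w_2^k,w_3^k)=(1,15,2)/18$. With $\ii^2=-1$, the function $x_k=\ii^ke^{\lambda t}$ solves \eqref{EL} exactly when
\[
2s^2-s+15(1-\ii)=0,\qquad s=\lambda(\lambda-3).
\]
The roots are $s=-1-3\ii$ and $s=\frac32+3\ii$. The first is attained at $\lambda=\ii$. The second is attained at $\lambda_2=\frac32-\sqrt{15/4+3\ii}$, and $\re\lambda_2<0$. For small $\theta>0$, the profile
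\[
x_k(t)=\theta\re\Big[\ii^k\Big(e^{\ii t}-\frac{\ii}{\lambda_2}e^{\lambda_2t}\Big)\Big]
\]
has $v(0)=0$ and is the unique equilibrium, by Proposition~\ref{prop-ex}(ii). It approaches the rotating wave $\theta\cos(t+k\pi/2)$, so the UAVs do not coordinate.

\section{Conclusion and Future Work}\label{sec-concl}
On fixed, connected, undirected networks, the coordination game of \cite{Source} needs no tuning of the discount rate. Its equilibrium leaves the limits after a transient of at most linear length and then converges at the rate of the unconstrained game. On balanced networks that are connected in an integral sense, one small discount rate works for all initial states, while a large one may fail.

Our results concern the open-loop equilibrium with ideal path following and prescribed links. They do not cover unbalanced time-varying networks, links that depend on the positions of the UAVs, collision-avoidance costs, or the MPC scheme of \cite{Source,DMPC} with active limits. These are natural next problems.

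\section{Appendix: Proofs}
We use the following observation twice. Suppose that
\begin{multline}\label{top}
\max_ix_i(T)\le{}\\
\max\big\{\max_ix_i(0)-b^-T,\ \min_ix_i(T)\big\}+A,
\end{multline}
and that the same holds for $-x$ with $b^+$ in place of $b^-$. If $\osc x(T)>A$, the first entry must attain the outer maximum in both inequalities, and we may add them. In either case,
\begin{equation}\label{two}
\osc x(T)\le(D-bT)_++2A .
\end{equation}
The map $x\mapsto-x$ preserves the game up to exchanging $b_i^-$ and $b_i^+$. It therefore suffices to prove \eqref{top}.

\subsection{Optimality Conditions}
Here and in the next two subsections, Assumption~\ref{h2} holds and $x$ is the equilibrium. Define
\begin{align*}
p(t)&=\int_0^\infty e^{-\alpha s}Lx(t+s)\ds,\\
y(t)&=\alpha\int_0^\infty e^{-\alpha s}v(t+s)\ds,
\end{align*}
and $f=p+Qv$. Then
\begin{equation}\label{py}
\dot p=\alpha p-Lx=Ly/\alpha,\qquad\dot y=\alpha(y-v).
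\end{equation}
The functions $u,v,y$ are bounded in terms of the limits. Hence $|\alpha f-Lx|\le C$, and $f$ has a Lipschitz constant $K$ that is independent of the initial state.

\begin{lemma}\label{lem-mult}
There is a measurable $n:[0,\infty)\to\Rr^N$ such that, almost everywhere,
\begin{equation}\label{normal}
|n_i|\le|f_i|,\qquad n_i(v_i-\sigma)\ge0\quad\text{for all }\sigma\in I_i,
\end{equation}
and $u_i$ is the projection of $-\xi_i/R_i$ onto $[-c_i,c_i]$, where
\[
\xi(t)=\int_0^\infty e^{-\alpha s}(f+n)(t+s)\ds .
\]
In particular, $u$ is continuous, and almost everywhere
\begin{equation}\label{xi}
\dot\xi=\alpha\xi-p-Qv-n,\qquad n\cdot u=0 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Fix $i$ and regard $f_i\in L^2_\alpha$ as a given function. For a scalar acceleration $\hat u$, write $\hat v=v_i(0)+\mathcal I\hat u$. Since $e^{-\alpha t}Lx=-\partial(e^{-\alpha t}p)$, integration by parts in \eqref{VI} shows that $u_i$ minimizes the convex functional
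\[
F(\hat u)=\int_0^\infty e^{-\alpha t}\big(\tfrac12R_i\hat u^2+f_i\hat v\big)\dt
\]
among admissible accelerations.

Now require only $|\hat u|\le c_i$. Projecting $\hat v$ pointwise onto $I_i$ produces an admissible strategy and does not increase $|\hat u|$. It increases $F$ by at most
\[
G(\hat v)=\int_0^\infty e^{-\alpha t}|f_i|\dist(\hat v,I_i)\dt .
\]
Hence $u_i$ minimizes $F+G$ over $\{|\hat u|\le c_i\}$.

The functional $G$ is convex and Lipschitz on $L^2_\alpha$. Its subgradients at $v_i$ are the pointwise subgradients of $|f_i|\dist(\cdot,I_i)$, and these satisfy \eqref{normal}. By the sum and chain rules for subdifferentials of continuous convex functionals \cite[Ch.~I]{ET}, one such subgradient $n_i$ satisfies
\[
\int_0^\infty e^{-\alpha t}\big(R_iu_i(\hat u-u_i)+(f_i+n_i)(\hat v-v_i)\big)\dt\ge0
\]
whenever $|\hat u|\le c_i$. By Fubini's theorem, the left-hand side equals $\int_0^\infty e^{-\alpha t}(R_iu_i+\xi_i)(\hat u-u_i)\dt$. This gives the projection formula. Finally, $n_i\neq0$ only where $v_i$ is an endpoint of $I_i$, and $u_i=0$ almost everywhere on that set.
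\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem-trans}}
We show that, far from consensus, the equilibrium behaves like the signed Laplacian flow studied by Cort\'es \cite{Cortes}.

\emph{Step 1: saturation.} Fix $S$ with $(S-1)\min_ic_i>2B$. We claim that there is $M>0$ such that, for $t\ge S$,
\begin{equation}\label{sat}
\pm(Lx)_i(t)\ge M\quad\Longrightarrow\quad v_i(t)=\mp b_i^\mp .
\end{equation}
By symmetry, consider the upper signs. Since $|\alpha f-Lx|\le C$ and $f$ is $K$-Lipschitz, we can choose $M$ so that $(Lx)_i(t_0)\ge M$ and $t_0\ge S$ imply
\begin{equation}\label{big}
f_i(t)-\frac K\alpha\ge\frac{\alpha R_ic_i}{1-e^{-\alpha}}\quad\text{on }[t_0-S,t_0].
\end{equation}
Suppose that nevertheless $v_i(t_0)>-b_i^-$. Let $(t_-,t_+)$ be the component of $\{t>0:v_i(t)>-b_i^-\}$ that contains $t_0$. On this interval, $n_i\ge0$. At a positive finite endpoint, the $C^1$ function $v_i$ has a minimum, so $u_i=0$ and hence $\xi_i=0$ there. For $t\in[t_-,t_0]$, it follows that
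\begin{align*}
\xi_i(t)&\ge\int_0^{t_+-t}e^{-\alpha s}(f_i(t)-Ks)\ds\\
&\ge\Big(f_i(t)-\frac K\alpha\Big)\int_0^{t_+-t}e^{-\alpha s}\ds .
\end{align*}
If $t_->t_0-S$, then \eqref{big} gives $\xi_i(t_-)>0$, a contradiction. Otherwise, $\xi_i\ge R_ic_i$ on $[t_0-S,t_0-1]$, so $u_i=-c_i$ there. Then $v_i$ drops by more than $2B$, which is impossible. This proves \eqref{sat}.

\emph{Step 2: arbitrary limits.} For $t\ge S$, \eqref{sat} gives
\[
\ddt|x|_L^2=2\sum_i(Lx)_iv_i\le C-\eta|Lx| .
\]
By connectedness, the seminorms $|Lx|$, $|x|_L$ and $\osc x$ are equivalent. Thus $|x|_L$ decreases at least at a fixed positive rate whenever it exceeds a fixed constant. Since $|x(S)|_L\le C(1+D)$, the first assertion follows.

\emph{Step 3: common pace limits.} For $t\le S$, \eqref{fast} follows from the bound on $v$. Fix $T>S$ and let $k$ minimize $x_k(T)$. The range of $L$ is $\one^\perp$, so there is $h\in\Rr^N$ with $h_k=0$ and $(Lh)_i=M$ for all $i\neq k$. It satisfies $|h|\le C$. Put
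\[
\Psi(t)=\max_i(x_i(t)-h_i)+b^-t,\qquad\Lambda=x_k(T)+b^-T .
\]
Since $v_k\ge-b^-$, we have $x_k(t)+b^-t\le\Lambda$ for $t\le T$.

Suppose that $t\in[S,T]$ and $\Psi(t)>\Lambda$. Then every maximizing index $i$ differs from $k$. It also satisfies $(L(x-h))_i\ge0$, so $(Lx)_i\ge M$, and $v_i=-b^-$ by \eqref{sat}. Thus the Lipschitz function $\Psi$ has zero derivative almost everywhere on $\{\Psi>\Lambda\}\cap[S,T]$, and $\Psi(T)\le\max\{\Psi(S),\Lambda\}$. This is \eqref{top} with $A=C$, and \eqref{two} gives \eqref{fast}. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem-diss}}
By Lemmas~\ref{lem-trans} and~\ref{lem-mult}, the functions $Lx,p,f,n,\xi$ are bounded by $C$ on $[T_1,\infty)$. All computations below take place on this interval.

\emph{Step 1: a Lyapunov function.} Define an average $z$ of the past values of $v$ by
\[
\dot z=\alpha(v-z),\qquad z(T_1)=v(T_1).
\]
Put $d=v-z$ and $\zeta=\alpha\xi-p$. Since $z_i\in I_i$, \eqref{normal} gives $n\cdot d\ge0$. By \eqref{py} and \eqref{xi},
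\begin{gather*}
\dot d=u-\alpha d,\qquad\dot\xi=\zeta-Qv-n,\\
\dot\zeta=\alpha(\zeta-Qv-n)-Ly/\alpha .
\end{gather*}
Let
\begin{align*}
H&=\sum_i\max_{|\sigma|\le c_i}\big(-\xi_i\sigma-\tfrac12R_i\sigma^2\big),\\
W&=\frac1{4\alpha^2}\big(2y\cdot Lz-|y|_L^2+|z|_L^2\big).
\end{align*}
The unique maximizer in the $i$th term of $H$ is $u_i$, so $H$ is a $C^1$ function of $\xi$ with gradient $-u$. Using $n\cdot u=0$ and the symmetry of $L$, we obtain almost everywhere
\begin{align*}
\dot H&=-u\cdot\zeta+u\cdot Qv,\\
\ddt(d\cdot\zeta)&=u\cdot\zeta-\alpha d\cdot(Qv+n)-\tfrac1\alpha d\cdot Ly,\\
\tfrac12\ddt\big(|z|_Q^2-|v|_Q^2\big)&=\alpha d\cdot Qz-u\cdot Qv,\\
\dot W&=\tfrac1\alpha d\cdot Ly-\tfrac1{2\alpha}|y-z|_L^2 .
\end{align*}
Therefore $E=H+d\cdot\zeta+\frac12(|z|_Q^2-|v|_Q^2)+W$ satisfies
\begin{equation}\label{lyap}
\dot E=-\alpha|d|_Q^2-\alpha\,n\cdot d-\tfrac1{2\alpha}|y-z|_L^2\le-\alpha|d|_Q^2 .
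\end{equation}
Fix $T>T_1$ and let $\|\cdot\|$ be the unweighted $L^2(T_1,T)$ norm. The constants below do not depend on $T$. Since $|E|\le C$, \eqref{lyap} gives $\|d\|\le C$.

\emph{Step 2: from $d$ to the full error.} We have
\[
\ddt(d\cdot\xi)=u\cdot\xi-d\cdot(f+n).
\]
As $\xi$ is bounded, the projection formula gives $-u\cdot\xi\ge\eta|\xi|^2$. Integrating and using $|n|\le|f|$ and $\|d\|\le C$, we get
\begin{equation}\label{e1}
\|\xi\|^2\le C(1+\|f\|).
\end{equation}
Next, \eqref{xi} and \eqref{py} give
\begin{align*}
\ddt(v\cdot\xi)&=u\cdot\xi+\alpha v\cdot\xi-v\cdot p-|v|_Q^2-v\cdot n,\\
v\cdot p&=\ddt\Big(\frac{|x|_L^2}{2\alpha}-\frac{|y|_L^2}{2\alpha^3}\Big)+\frac{|y|_L^2}{\alpha^2}.
\end{align*}
Hence $\int_{T_1}^T(|v|_Q^2+v\cdot n)\dt\le C+\alpha\|v\|\|\xi\|$. Where $n_i\ne0$, $v_i$ is the endpoint of $I_i$ that has the sign of $n_i$. Since $n$ is bounded, $v\cdot n\ge\eta|n|^2$. Therefore
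\begin{equation}\label{e2}
\|v\|+\|n\|\le C(1+\|\xi\|).
\end{equation}
From $v=y-\dot y/\alpha$ we get $|v|^2\ge|y|^2-\frac1\alpha\ddt|y|^2$, so $\|y\|^2\le\|v\|^2+C$. By \eqref{py},
\begin{equation}\label{e3}
\|\dot p\|\le C(1+\|\xi\|).
\end{equation}
Finally,
\[
\ddt(p\cdot\xi)=\dot p\cdot\xi+p\cdot(\alpha\xi-Qv-n)-|p|^2 .
\]
Together with \eqref{e2} and \eqref{e3}, this yields $\|p\|\le C(1+\|\xi\|)$, and so $\|f\|\le C(1+\|\xi\|)$. Substituting into \eqref{e1} gives $\|\xi\|\le C$. Hence $\|v\|\le C$ and $\|Lx\|=\|\alpha p-\dot p\|\le C$. Letting $T\to\infty$ completes the proof. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem-trunc}}
Now only Assumption~\ref{h1} holds, and the constants do not depend on $\alpha\in(0,1]$. By Proposition~\ref{prop-ex}(i), we may take $t=0$. We truncate the equilibrium at a descending barrier, as in Stampacchia's proof of the maximum principle. To respect the acceleration limits, we round the corners with parabolas, as in Lasry--Lions regularization \cite{LL}.

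\emph{Step 1: an admissible truncation.} Extend $x$ to $t<0$ with constant velocity $v(0)$. Put $\beta=2B^2/\min_ic_i$ and
\[
m(t)=\max_jx_j(0)+\beta-b^-t,\qquad\phi_i=\min(x_i,m).
\]
The slopes of $\phi_i$ lie in $I_i$, and $\phi_i-c_it^2/2$ is concave. Let $\hat x_i$ be the supremum of all parabolas with second derivative $-c_i$ that lie below $\phi_i$ on $\Rr$.

Since $\phi_i$ is $B$-Lipschitz, $s\mapsto\phi_i(t)-\beta-c_i(s-t)^2/2$ is one of these parabolas. Hence
\begin{equation}\label{t1}
0\le\varepsilon_i:=\phi_i-\hat x_i\le\beta .
\end{equation}
Suppose that $x_i(t)\le m(t)-\beta$. The parabola
\[
s\mapsto x_i(t)+v_i(t)(s-t)-c_i(s-t)^2/2
\]
lies below $x_i$. It also lies below $m$, because $(v_i(t)+b^-)^2/(2c_i)\le\beta$. Thus $\hat x_i$ lies between this parabola and $x_i$, so it has the same value and derivative as $x_i$ at $t$. In particular, $\hat x_i$ has the correct initial values, and
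\begin{equation}\label{t2}
\varepsilon_i(t)>0\quad\Longrightarrow\quad x_i(t)>m(t)-\beta .
\end{equation}

It remains to check the limits. The map $\phi_i\mapsto\hat x_i$ preserves order and commutes with time shifts and with addition of constants. Hence the inequalities $-b_i^-h\le\phi_i(\cdot+h)-\phi_i\le b_i^+h$, for $h>0$, pass to $\hat x_i$. This gives the pace limits.

Next, $\hat F=\hat x_i+c_it^2/2$ is the largest convex minorant of $F=\phi_i+c_it^2/2$. Since $F-c_it^2$ is concave, the convex function
\[
\tfrac12\big(\hat F(\cdot+h)+\hat F(\cdot-h)\big)-c_ih^2
\]
lies below $F$, and hence below $\hat F$. Thus $0\le\hat F''\le2c_i$ in the sense of distributions, which is the acceleration limit. So $\hat x$ is admissible.

\emph{Step 2: testing the equilibrium.} Let $g_i=(x_i-m)_+$, so that $x-\hat x=g+\varepsilon$. Using $x_j\le m+g_j$, \eqref{t1} and \eqref{t2}, we obtain
\begin{align*}
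g_i(x_i-x_j)&\ge g_i(g_i-g_j),\\
\varepsilon_i(x_i-x_j)&\ge\varepsilon_i(g_i-g_j-\beta)\ge-\tfrac14(g_i-g_j)^2-2\beta^2 .
\end{align*}
Multiply by $a_{ij}$ and sum. By \eqref{bal}, $(x-\hat x)\cdot Lx\ge\frac12|g|_L^2-C$. The velocity and acceleration terms in \eqref{VI} are bounded pointwise, so
\[
\int_0^\infty e^{-\alpha t}|g|_L^2\dt\le C/\alpha .
\]
Take $T=1/\alpha$. Each $g_i$ is $2B$-Lipschitz, so \eqref{pe} gives
\[
\mu(\osc g(T))^2\le2\int_T^{T+\tau}|g(s)|_{L(s)}^2\ds+C\le C/\alpha .
\]
At time $T$, therefore,
\begin{align*}
\max_ix_i&\le m+\min_ig_i+\osc g\\
&\le\max\{m,\min_ix_i\}+C\alpha^{-1/2}.
\end{align*}
This is \eqref{top} with $A=\beta+C\alpha^{-1/2}$, and \eqref{two} completes the proof. \hfill$\blacksquare$

\end{document}
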